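# The Next Outcome as a Shadow Variable: Local Minimax Rates for Causal Excursion Effects with Binary Outcomes Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** In micro-randomized trials, whether an outcome is recorded often depends on its value. We study causal excursion effects when the next outcome is a shadow variable for the current one. The next outcome may itself be missing not at random, and we impose no model on the response mechanism. For binary outcomes and finitely many covariate values, we construct a confidence interval that is valid in finite samples without Markov, stationarity or relevance assumptions. We then determine the local minimax rate for the effect at a fixed decision point, when follow-up is long relative to $\log n$. Around any uniformly nondegenerate law with fading memory, the rate is $n^{-\min(\alpha^\star,1/2)+o(1)}$, where $\alpha^\star$ is determined by an explicit dynamic program over future treatments. Under a contraction condition, our interval attains this rate without knowledge of $\alpha^\star$. Good response under one treatment option can give an almost parametric rate despite very poor response under the other. For bounded outcomes and general covariates, we also give a doubly robust estimator under a linear version of the shadow condition. It is asymptotically normal under a moment condition and a product-rate condition.

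## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant at many decision points in order to optimize a mobile health intervention (Klasnja et al., 2015). Its usual estimand is the causal excursion effect (CEE), which compares the outcomes that follow treatment and no treatment at a decision point (Boruvka et al., 2018; Qian et al., 2021).

These outcomes are frequently missing. Yu and Qian (2024) developed a doubly robust estimator for outcomes missing at random. They left missingness not at random open and suggested shadow variables as a route. The standard theory requires a fully observed shadow variable (d'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016; Miao et al., 2024). In an MRT the natural candidate is the next outcome, which is as vulnerable to nonresponse as the current one. Longitudinal and multivariate methods therefore place further restrictions on the response mechanism. Ma et al. (2003) use graphical restrictions, Li et al. (2023) exclude the other outcomes from each response probability, and Díaz (2026) excludes the treatment. Closest to our setting, Wang et al. (2026) use the second of two outcomes as a shadow variable for the first, and add exclusion restrictions for the second response.

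We determine what can be learned from the shadow condition alone. Each outcome is recovered from the next one, so uncertainty passes backward through the trial and may contract or expand. Recovery from far ahead is costly, because few participants share a long history. For binary outcomes and finite covariates, our main theorem gives the exact exponent that results from this trade-off. It concerns a fixed decision point, follow-up much longer than $\log n$, and shrinking neighborhoods of a uniformly nondegenerate law with fading memory. Laws in these neighborhoods may depend arbitrarily on time and history. Micro-randomization enters the exponent directly: a missing outcome has the same conditional distribution under both subsequent treatments, so the analyst can follow the more informative one at every step.

Our interval builds on the worst-case and intersection bounds of Manski (1990). The equation for the exponent resembles the dimension formula of Bowen (1979), with an operator of the type used in risk-sensitive control (Howard and Matheson, 1972). The lower bound draws on mixtures of product perturbations (Robins and Ritov, 1997; Robins et al., 2009), collision counting (Raskhodnikova et al., 2009) and recursive secret sharing (Benaloh and Leichter, 1990). The doubly robust estimator adapts ideas of Bang and Robins (2005), Miao and Tchetgen Tchetgen (2016) and Chernozhukov et al. (2018).

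Section 2 fixes notation and the estimand. Section 3 gives the assumptions and procedures, and Section 4 gives the asymptotic theory. Section 5 works through an example, and Section 6 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Preliminaries

### 2.1 Notation

We observe $n$ independent and identically distributed individuals at $T$ decision points. At decision point $s$, a covariate $X_s\in\mathcal X$ is recorded, a treatment $A_s$ is assigned, and an outcome $Y_s$ occurs. A final covariate $X_{T+1}$ is also recorded. The covariate includes an availability indicator. The set $\mathcal A(x)$ of possible treatments is $\{0,1\}$ if $x$ indicates availability and $\{0\}$ otherwise. Except for the doubly robust estimator, $\mathcal X$ is finite and $Y_s\in\{0,1\}$.

Let $R_s$ indicate that $Y_s$ is recorded. Put $O_s=Y_s$ if $R_s=1$ and $O_s=*$ otherwise. The observed histories before and after treatment are
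$$H_s=(X_1,A_1,O_1,\dots,O_{s-1},X_s),\qquad G_s=(H_s,A_s).$$

A possible value $g$ of $G_s$ is a *node* of depth $s$. Its children are the concatenations $goxa$, with $o\in\{0,1,*\}$, $x\in\mathcal X$ and $a\in\mathcal A(x)$. Define
$$
\begin{aligned}
q_g(o,x)&=P(O_s=o,\ X_{s+1}=x\mid G_s=g),\\
z_g(x)&=P(Y_s=1\mid G_s=g,\ O_s=*,\ X_{s+1}=x),\\
\nu_g&=P(Y_s=1\mid G_s=g),\\
\rho_g(x,a)&=\nu_{g1xa}-\nu_{g0xa}.
\end{aligned}
$$
Only $q$ is directly identified. The quantity $\rho$ measures how strongly the next outcome depends on the current one. We write $P(g)$ for the probability of a node, $\mathbb P_n$ for the sample average, and $C$ for constants that do not depend on $n$ or $T$.

### 2.2 Potential Outcomes and Causal Excursion Effect

Let $Y_t(\bar A_{t-1},a)$ be the outcome when earlier treatments follow the trial protocol and $A_t$ is set to $a$. Let $\mathcal S$ be a nonempty set of available histories at decision point $t$, such as those with a given moderator value. For an identity or log link $\phi$, the CEE is
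$$\psi=\phi(\psi_1)-\phi(\psi_0),\qquad \psi_a=E\{Y_t(\bar A_{t-1},a)\mid H_t\in\mathcal S\}.$$

**Assumption 1 (Trial design).** Outcomes equal their potential values under the assigned treatments. Given $H_s=h$, treatment $a\in\mathcal A(X_s)$ is assigned with known probability $p(a\mid h)>0$, independently of the potential outcomes and of past outcomes, recorded or not.

Under Assumption 1,
$$\psi_a=\frac{\sum_{h\in\mathcal S}P(h)\,\nu_{ha}}{\sum_{h\in\mathcal S}P(h)}.\tag{2.1}$$

## 3 Inference under Missing Not at Random

### 3.1 The Next Outcome as a Shadow Variable

**Assumption 2.**

(i) (Shadow condition.) For every $s$, $\;Y_{s+1}\perp R_s\mid (G_s,Y_s,X_{s+1},A_{s+1})$.

(ii) (Positivity.) All $P(X_1=x)$ and $q_g(o,x)$ are positive.

Part (i) holds, for example, if $Y_{s+1}$ is generated from $Y_s$, the treatment and covariate histories, and fresh noise. Response may then depend in any way on current and past outcomes, treatments and past responses.

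Let $\mathcal M$ be the set of laws satisfying Assumptions 1 and 2 with the given $p$.

**Lemma 1.** *Every law in $\mathcal M$ satisfies*
$$\nu_g=\sum_x\{q_g(1,x)+q_g(*,x)z_g(x)\}\tag{3.1}$$
*at depths up to $T$, and*
$$\nu_{g*xa}=\{1-z_g(x)\}\nu_{g0xa}+z_g(x)\nu_{g1xa}\quad\text{for all }x\text{ and }a\in\mathcal A(x)\tag{3.2}$$
*at depths less than $T$. Conversely, any positive probability vectors $q_g$ and numbers $z_g(x)\in[0,1]$ satisfying these equations arise from a law in $\mathcal M$, with any given positive distribution of $X_1$.*

### 3.2 Proposed Confidence Interval

Algorithm 1 solves (3.1) and (3.2) backward with intervals in place of numbers. Let $N_g$ be the number of individuals who reach $g$, and let $\hat q_g$ be their sample proportions. The algorithm accepts prior intervals $Z^0_g(x)\subset[0,1]$ for $z_g(x)$. The default is $[0,1]$.

> **Algorithm 1: Confidence interval for $\psi$ at level $1-\eta$.**
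>
> **Stage 1.** Set $J_g=[0,1]$ if $N_g=0$ or $g$ has depth $T+1$. For $s=T,\dots,t$ and each remaining node $g$ of depth $s$, set
> $$r_g=\left[\frac{\log\{12|\mathcal X|\,n\,s(s+1)/\eta\}}{2N_g}\right]^{1/2},$$
> $$Z_g(x)=\{\zeta\in Z_g^0(x): J_{g*xa}\text{ meets }(1-\zeta)J_{g0xa}+\zeta J_{g1xa}\text{ for every }a\in\mathcal A(x)\},$$
> $$J_g=[0,1]\cap\Big(\sum_x\{\hat q_g(1,x)+\hat q_g(*,x)Z_g(x)\}+2|\mathcal X|r_g[-1,1]\Big).$$
>
> **Stage 2.** In (2.1), let $\nu_{ha}$ range over $J_{ha}$. Let each $P(h)$ range over the positive numbers within $\{\log(4|\mathcal S|/\eta)/(2n)\}^{1/2}$ of its sample frequency. Return the smallest interval containing the resulting values of $\psi$.

Each set $Z_g(x)$ is an interval cut out by at most four linear inequalities. Stage 1 therefore takes $O(nT|\mathcal X|)$ operations.

**Theorem 1 (Validity and sharpness).** *Let $P\in\mathcal M$ and $t\le T$.*

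*(i) If the prior intervals contain the true $z_g(x)$, as the default ones do, Algorithm 1 covers $\psi$ with probability at least $1-\eta$.*

*(ii) Run the default algorithm with population probabilities and zero radii, treating all nodes of depth at most $T$ as visited. Its output is exactly the identified set for $\psi$ when Assumption 2(i) is imposed for $s\ge t$.*

### 3.3 A Doubly Robust Estimator

In this subsection covariates are arbitrary and $Y_s\in[0,1]$. We replace Assumption 2 by
$$E(Y_{s+1}\mid G_s,Y_s,R_s,X_{s+1},A_{s+1})=m_s^\star+\rho_s^\star Y_s,\tag{3.3}$$
where $m_s^\star$ and $\rho_s^\star$ are functions of $(G_s,X_{s+1},A_{s+1})$. For binary outcomes, (3.3) is Assumption 2(i). Let $e_s^\star=P(R_s=1\mid G_s,Y_s,X_{s+1})$.

Choose a distribution $\pi_s(\cdot\mid G_s,X_{s+1})$ on $\mathcal A(X_{s+1})$. Given working functions $(e_s,m_s,\rho_s)$, put
$$W_s=\frac{\pi_s(A_{s+1}\mid G_s,X_{s+1})}{p(A_{s+1}\mid H_{s+1})},\qquad M_s=\Big(1-\frac{R_s}{e_s}\Big)\frac{W_s}{\rho_s}.$$
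For each $t$, define a pseudo-outcome $\hat Y_t$ by starting from $\hat Y_{t+L}=0$ and iterating
$$\hat Y_s=\frac{R_sY_s}{e_s}+M_s(\hat Y_{s+1}-m_s),\qquad s=t+L-1,\dots,t.\tag{3.4}$$

For known bounded functions $\xi_t$, we estimate
$$\Psi=E\sum_{t\le T_0}\xi_t(G_t)Y_t\qquad\text{by}\qquad\hat\Psi=\mathbb P_n\sum_{t\le T_0}\xi_t(G_t)\hat Y_t.$$
Taking $\xi_t=1(H_t\in\mathcal S,A_t=a)/p(a\mid H_t)$ gives the numerator of (2.1), or its sum over decision points.

## 4 Asymptotic Theory

We fix a law $P$ for an infinite sequence of decision points, of which the trial records the first $T$.

**Assumption 3.**

(i) (Nondegeneracy.) For some $c>0$, all of $P(X_1=x)$, $q_g(o,x)$, $p(a\mid h)$, $z_g(x)$, $1-z_g(x)$ and $|\rho_g(x,a)|$ are at least $c$.

(ii) (Fading memory.) Over pairs of nodes whose last $j$ steps $(o,x,a)$ agree, the supremum of the differences in $q_g(o,x)$, $p(a\mid gox)$, $z_g(x)$ and $\rho_g(x,a)$ tends to zero as $j\to\infty$.

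Part (ii) holds for time-homogeneous Markov laws of the full data with positive transition probabilities and randomization depending on $X_s$, by the contraction theorem of Birkhoff (1957). It is required only of the central law $P$.

Write $z_g^1(x)=z_g(x)$, $z_g^0(x)=1-z_g(x)$ and $z_g^*(x)=1$. For $\alpha\ge0$ and a nonnegative function $f$ on nodes, define
$$(\mathcal K_\alpha f)(g)=\sum_x\ \min_{a\in\mathcal A(x)}\ \frac{q_g(*,x)}{|\rho_g(x,a)|}\sum_{o}\frac{z_g^o(x)\,f(goxa)}{\{q_g(o,x)\,p(a\mid gox)\}^{\alpha}}.\tag{4.1}$$
The factor $q_g(*,x)z_g^o(x)/|\rho_g(x,a)|$ transmits an error in a child's mean to its parent. The power $\alpha$ accounts for the smaller sample at the child. The minimum appears because (3.2) holds for both treatments with the same $z_g(x)$.

Let
$$\kappa(\alpha)=\lim_{j\to\infty}\Big\{\sup_g(\mathcal K_\alpha^j1)(g)\Big\}^{1/j}.$$
This function is continuous and strictly increases to infinity (Lemma 2). Define $\alpha^\star$ as the root of
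$$\kappa(\alpha^\star)=1$$
if $\kappa(0)<1$, and set $\alpha^\star=0$ otherwise.

To control distant alternatives we also use
$$(\bar{\mathcal K}f)(g)=\sum_x\min_{a\in\mathcal A(x)}\frac{q_g(*,x)}{|\rho_g(x,a)|}\Big\{f(g{*}xa)+\max_{y\in\{0,1\}}f(gyxa)\Big\}.$$
Its growth rate $\bar\kappa$, defined in the same way, satisfies $\bar\kappa\ge\kappa(0)$.

**Theorem 2 (Identification).** *Suppose Assumptions 1–3 hold and fix $t$. Consider the laws $P'\in\mathcal M$ with the same observed-data distribution as $P$.*

*(i) If $\kappa(0)>1$, the diameter of the set of values $\psi(P')$ is bounded away from zero, uniformly in $T$.*

*(ii) If $\kappa(0)<1$, there is $\epsilon>0$ such that, among these laws with $\sup|z'-z|\le\epsilon$, the diameter decreases geometrically in $T$. If $\bar\kappa<1$, this holds without any restriction on $z'$.*

Our main result gives the statistical rate. Let $\mathcal N_n$ consist of the laws in $\mathcal M$ that have the same distribution of $X_1$ as $P$, and whose $q$ and $z$ are within $1/\log n$ of those of $P$ at every node.

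**Theorem 3 (Local minimax rate and adaptation).** *Suppose Assumptions 1–3 hold, $t$ is fixed, and $T/\log n\to\infty$. Put $\alpha_0=\min(\alpha^\star,1/2)$.*

*(i) With the infimum taken over all estimators,*
$$\inf_{\hat\psi}\ \sup_{P'\in\mathcal N_n}E_{P'}|\hat\psi-\psi(P')|=n^{-\alpha_0+o(1)}.$$

*(ii) For fixed $\eta<1/2$, every interval with coverage at least $1-\eta$ over $\mathcal N_n$ has maximal expected length at least $n^{-\alpha_0-o(1)}$ over $\mathcal N_n$.*

*(iii) Suppose also that $\bar\kappa<1$. For every $\alpha<\alpha_0$ and $\eta\in[1/n,1)$, the default Algorithm 1 has length at most $n^{-\alpha}$ with probability at least $1-\eta-o(1/n)$, uniformly over $\mathcal N_n$.*

**Remark 4.1.** Some restriction on $t$ is necessary. Suppose Assumptions 1, 2 and 3(i) hold, $n\ge2$, and $(1-c)^{t-1}\le n^{-3}$. Then the minimax risk over $\mathcal M$ is bounded below by a positive constant, whatever the follow-up (Section D). Late decision points therefore require models that pool across histories. The estimator of Section 3.3 can use such models.

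**Theorem 4 (Double robustness).** *Suppose Assumption 1 and (3.3) hold, $T_0$ is fixed, $T\ge T_0+L$, and $p\ge c>0$. Suppose that for some $\gamma<1$ both the true and the working functions satisfy, for all $s$,*
$$c\le e_s\le1,\qquad c\le|\rho_s|\le C,\qquad |m_s|\le C,\qquad E(M_s^2\mid G_s)\le\gamma^2.$$

*(i) If for each $s$ either $e_s=e_s^\star$ or $(m_s,\rho_s)=(m_s^\star,\rho_s^\star)$, then $E(\hat\Psi-\Psi)^2\le C(n^{-1}+\gamma^{2L})$.*

*(ii) Let the working functions be fitted on an independent sample, with $L_4$ errors*
$$\delta_e=\sup_s\|e_s-e_s^\star\|_4,\qquad \delta_\mu=\sup_s\big(\|m_s-m_s^\star\|_4+\|\rho_s-\rho_s^\star\|_4\big).$$
*Suppose $\delta_e+\delta_\mu=o_p(1)$, $\delta_e\delta_\mu=o_p(n^{-1/2})$ and $\sqrt n\,\gamma^L\to0$. Then $\hat\Psi$ is asymptotically linear and $\sqrt n(\hat\Psi-\Psi)\to N(0,V)$ in distribution. The sample variance of $\sum_t\xi_t\hat Y_t$ is consistent for $V$.*

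## 5 Example

Suppose there are no covariates, individuals are always available, and $p=1/2$. Let $Y_1$ be a fair coin, and let
$$P(Y_{s+1}=1\mid\text{past})=(1-\rho)/2+\rho Y_s,\qquad 0<\rho<1.$$
Let $q_g(*)=\delta\in(0,1-\rho)$ and $z_g=1/2$ at every node. After a recorded outcome, a change of state is then more likely to go unrecorded than a repeat, so outcomes are missing not at random.

The iterates of (4.1) depend only on whether the last outcome was recorded. Hence $\kappa(\alpha)$ is the largest eigenvalue of
$$\frac{2^\alpha\delta}{\rho}\begin{pmatrix}\frac12\big(\frac{1+\rho-\delta}{2}\big)^{-\alpha}+\frac12\big(\frac{1-\rho-\delta}{2}\big)^{-\alpha}&\delta^{-\alpha}\\[4pt]\big(\frac{1-\delta}{2}\big)^{-\alpha}&\delta^{-\alpha}\end{pmatrix},$$
and $\bar\kappa=\kappa(0)=2\delta/\rho$. For $\rho=0.6$ the exponents, to two decimals, are as follows.

| Nonresponse probability $\delta$ | 0.05 | 0.10 | 0.20 | 0.35 |
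|---|---|---|---|---|
| Minimax exponent $\alpha_0$ | 0.50 | 0.45 | 0.19 | 0 (not identified) |

At $\delta=0.2$ and $\pi_s=p$, the true functions give $E(M_s^2\mid G_s)<0.88$. The doubly robust estimating function thus has bounded variance, although the minimax rate is only about $n^{-0.19}$. The assumptions on the nuisance estimators in Theorem 4 cannot be dispensed with.

To see the role of randomization, keep $\delta=0.05$ and $z_g=1/2$ at treated decision points. At untreated ones, let 90% of outcomes be missing, with $z_g=\nu_g$. Choosing $a=1$ in every minimum bounds $\kappa(\alpha)$ and $\bar\kappa$ by their values for $\delta=0.05$. Algorithm 1 therefore has length $n^{-1/2+o(1)}$, even though 47.5% of outcomes are missing and it is told nothing about either response mechanism.

## 6 Discussion

The shadow condition alone can support inference on a CEE, even when every shadow variable is itself missing not at random. Under Assumption 3, operator (4.1) gives the exponent of the best attainable error. It also suggests a design strategy. A randomized option with high response can help recover earlier outcomes without measuring them again.

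Several limitations remain. Assumption 2(i) can fail if responding changes the next outcome, or if a latent state drives both. Theorem 3 covers binary immediate outcomes and finite covariates, and it does not determine subpolynomial factors. When $\kappa(0)<1\le\bar\kappa$, the estimator attaining the rate uses knowledge of the neighborhood. Theorem 4 takes the nuisance estimators as given. Under nonignorable missingness these are not ordinary complete-case regressions, and their construction is a separate problem.

## Supplementary Material

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Equation (3.1) is the law of total probability. By Assumption 2(i), the mean of $Y_{s+1}$ given $(g,Y_s=y,R_s=0,x,a)$ is $\nu_{gyxa}$. By Assumption 1, $P(Y_s=1\mid g{*}xa)=z_g(x)$. Averaging over $y$ gives (3.2).

For the converse, attach to node $g$ the distribution of $(Y,R,X)$ that gives mass $q_g(y,x)$ to $(y,1,x)$ and mass $q_g(*,x)z_g^y(x)$ to $(y,0,x)$. By (3.1), its $Y$-marginal has mean $\nu_g$.

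Draw $X_1$, $A_1$ and $Y_1\sim\text{Bernoulli}(\nu_{G_1})$. Given the past, with $G_s=g$ and $Y_s=y$, draw $(R_s,X_{s+1})$ from the attached distribution conditional on $Y=y$. Then draw $A_{s+1}$ from $p$, and draw $Y_{s+1}$ with mean $\nu_{gyX_{s+1}A_{s+1}}$. The same kernels define the potential outcomes.

Assumptions 1 and 2 hold by construction. Induction using (3.2) gives $P(Y_s=1\mid G_s=g)=\nu_g$ at every node, so the law has the prescribed $q$ and $z$. ∎

**Proof of Theorem 1.** Condition on all individuals' values of $G_s$. At most $n$ nodes of depth $s$ are visited. By Hoeffding's inequality, the probability that some $|\hat q_g(o,x)-q_g(o,x)|$ exceeds $r_g$ at this depth is at most $\eta/\{2s(s+1)\}$. These bounds sum to at most $\eta/2$. The bounds on $P(h)$ in Stage 2 fail with probability at most $\eta/2$.

Let $\mathcal E$ be the event that no bound fails. On $\mathcal E$, backward induction using (3.1) and (3.2) gives $z_g(x)\in Z_g(x)$ and $\nu_g\in J_g$. This proves (i).

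For (ii), we claim that $J_g$ is exactly the set of values of $\nu_g$ over solutions of (3.1) and (3.2) in the subtree rooted at $g$. This is immediate at depth $T$. It passes from children to parent because the children's subtrees are disjoint, and (3.2) is the only constraint linking them. Solutions at distinct depth-$t$ nodes can be chosen separately. The construction of Lemma 1, started at time $t$, realizes every such choice. ∎

### B. Comparison Functions

Call $f$ a *comparison function* if it is bounded and bounded away from zero.

**Lemma 2.** *Under Assumption 3, $\kappa$ is well defined, continuous, and strictly increasing to infinity.*

*(i) If $\gamma>\kappa(\alpha)$, some comparison function $f\ge1$ satisfies $\mathcal K_\alpha f\le\gamma f$. The same holds for $\bar{\mathcal K}$ when $\gamma>\bar\kappa$.*

*(ii) If $0<\gamma<\kappa(\alpha)$, some comparison function $f\le1$ satisfies $\mathcal K_\alpha f\ge\gamma f$.*

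**Proof.** Each operator $\mathcal K$ is monotone and positively homogeneous, with $C^{-1}\le\mathcal K1\le C$. Hence $\sup_g\mathcal K^j1(g)$ is submultiplicative, and its growth rate exists and is positive.

The transition probabilities in (4.1) lie in $[c^2,1-c]$. For $u>0$, this gives
$$(1-c)^{-u}\le\kappa(\alpha+u)/\kappa(\alpha)\le c^{-2u},$$
which proves the claims about $\kappa$.

For (i), choose $j$ with $\mathcal K^j1\le\gamma^j$, and let $f=\min_{0\le i<j}\gamma^{-i}\mathcal K^i1$. Monotonicity gives
$$\mathcal Kf\le\gamma\min_{1\le i\le j}\gamma^{-i}\mathcal K^i1\le\gamma f.$$
Rescale $f$ so that $f\ge1$.

For (ii), extend any two nodes $g,g'$ by the same $i$ steps. By Assumption 3, corresponding coefficients of (4.1) at the resulting nodes have ratio at most $1+\epsilon_i$, for a bounded sequence $\epsilon_i\to0$. Backward induction gives
$$\mathcal K_\alpha^j1(g)\le\mathcal K_\alpha^j1(g')\prod_{i<j}(1+\epsilon_i).$$
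Thus $\inf_g\mathcal K_\alpha^j1(g)$ also has growth rate $\kappa(\alpha)$. Choose $j$ with $\mathcal K_\alpha^j1\ge\gamma^j$, and repeat the argument for (i) with maxima in place of minima. ∎

### C. Upper Bounds

Suppose $v^*=(1-\zeta)v^0+\zeta v^1$ with $\zeta\in[0,1]$. Subtracting (3.2) gives, for any law in $\mathcal M$,
$$|\rho_g(x,a)|\,|\zeta-z_g(x)|\le|v^*-\nu_{g*xa}|+(1-\zeta)|v^0-\nu_{g0xa}|+\zeta|v^1-\nu_{g1xa}|.\tag{C.1}$$

**Proof of Theorem 2(ii).** Let $w_g=|\nu_g'-\nu_g|$. Apply (C.1) with $\zeta=z_g'(x)$ and $v^o=\nu'_{goxa}$, minimize over $a$, and use (3.1). At depths less than $T$ this gives $w\le\bar{\mathcal K}w$. If $\sup|z'-z|\le\epsilon$, it also gives $w\le(1+\epsilon/c)\mathcal K_0w$.

Take $\gamma<1$ and $f$ from Lemma 2(i) for the relevant operator, and choose $\epsilon$ with $(1+\epsilon/c)\gamma<1$. Since $w\le1\le f$ at depth $T$, we get $w\le\{(1+\epsilon/c)\gamma\}^{T-t}f$ at depth $t$. Both $\nu$ and $\nu'$ are at least $c$, so (2.1) gives the result for either link. ∎

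**Proof of Theorem 3(iii) and the upper bound in Theorem 3(i).** If $\alpha_0=0$, a constant estimator suffices for (i), and the hypothesis of (iii) fails. Otherwise fix $0<\alpha<\alpha_0$. Take $\gamma<1$ and $f\ge1$ with $\mathcal K_\alpha f\le\gamma f$. Fix $\epsilon>0$ with $(1+\epsilon/c)\gamma<1$.

Let the data come from $P'\in\mathcal N_n$. Its quantities $q',z',\nu',\rho'$ equal those of $P$ up to factors $1+o(1)$, uniformly in nodes and in $P'$. Put $n_g=nP'(g)$.

*Step 1: counts.* Nodes with $n_g\ge(\log n)^{3/2}$ have depth at most $C\log n<T$, and there are at most $Cn\log n$ of them. By Chernoff's bound, with probability $1-o(1/n)$ they all have $N_g\ge n_g/2$, and hence
$$r_g\le C(\log n/n_g)^{1/2}.\tag{C.2}$$
Work on the intersection of this event with $\mathcal E$. Let $w_g=\sup_{v\in J_g}|v-\nu'_g|\le1$. At visited nodes,
$$w_g\le4|\mathcal X|r_g+\sum_xq_g'(*,x)\sup_{\zeta\in Z_g(x)}|\zeta-z_g'(x)|.\tag{C.3}$$

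*Step 2: localization.* Call a node heavy if $n_g\ge\Lambda=(\log n)^2$. We show that, for large $n$,
$$|\zeta-z_g(x)|\le\epsilon\quad\text{for every heavy }g\text{ and every }\zeta\in Z_g(x).\tag{C.4}$$
For part (i), run the algorithm with $Z_g^0(x)=z_g(x)+[-1,1]/\log n$. Then (C.4) is immediate.

For part (iii), take $\bar\gamma<1$ and a comparison function $\bar f\ge1$ with $\bar{\mathcal K}\bar f\le\bar\gamma\bar f$. Fix $j$. For large $n$, all descendants of a heavy node within $j+1$ generations have expected count at least $(\log n)^{3/2}$, so their radii are $o(1)$. At these descendants, (C.3) and (C.1) applied to $P'$ give
$$w\le o(1)+\{1+o(1)\}\bar{\mathcal K}w.$$
Start from $w\le\bar f$ and iterate $j$ times. This gives $w\le\{\bar\gamma^j+o(1)\}\bar f$ at the children of the heavy node. One more use of (C.1) gives $|\zeta-z_g(x)|\le C\bar\gamma^j+o(1)$. A large fixed $j$ yields (C.4).

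*Step 3: the rate.* We show by backward induction that
$$w_g\le f(g)(\Lambda/n_g)^\alpha.\tag{C.5}$$
At nodes that are not heavy, the right side is at least 1.

At a heavy node, (C.2) and $\alpha\le1/2$ give $r_g=o(1)(\Lambda/n_g)^\alpha$. By (C.4), the weights $1-\zeta$ and $\zeta$ in (C.1) exceed $z_g^0(x)$ and $z_g^1(x)$ by a factor of at most $1+\epsilon/c$. Insert (C.5) for the children, whose expected counts are $n_gq_g'(o,x)p(a\mid gox)$, and minimize over $a$. Then (C.3) becomes
$$w_g\le(\Lambda/n_g)^\alpha\big[o(1)+\{1+o(1)\}(1+\epsilon/c)(\mathcal K_\alpha f)(g)\big].$$
The bracket is at most $f(g)$ for large $n$, which proves (C.5).

At depth $t$, both $n_g/n$ and $\nu_g'$ are bounded away from zero. The interval therefore covers $\psi(P')$ and has length $O(\Lambda^\alpha n^{-\alpha})$, with probability at least $1-\eta-o(1/n)$. Since $\alpha<\alpha_0$ was arbitrary, (iii) follows.

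For (i), take $\eta=1/n$. Use the midpoint of the interval, clipped to a fixed bounded range containing every $\psi(P')$, and use zero if the interval is empty or unbounded. The failure event adds $O(1/n)$ to the risk. ∎

### D. Lower Bounds

We work on the infinite tree. By Lemma 1, truncating any solution of (3.1) and (3.2) at depth $T$ gives a law in $\mathcal M$.

A *modification at $g$ with shift $d$* changes $(q,z)$ in the subtree rooted at $g$, preserves both equations there, and changes $\nu_g$ by $d$. Its *size* is the supremum of the changes in the entries of $q$ and $z$. Fix $x_0\in\mathcal X$. We use two moves.

A *direct move* transfers mass $d$ from $q_g(0,x_0)$ to $q_g(1,x_0)$. It has shift $d$.

A *hidden move* leaves $q_g$ unchanged and adds $u_x$ to $z_g(x)$. Its shift is $\sum_xq_g(*,x)u_x$. It preserves (3.2) exactly when the shifts $d^o$ of the children $goxa$ satisfy
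$$d^*-\{1-z_g(x)-u_x\}d^0-\{z_g(x)+u_x\}d^1=\rho_g(x,a)u_x\tag{D.1}$$
for all $x$ and $a$.

The first lemma conceals the sign of a shift from any prescribed number of individuals.

**Lemma 3.** *Suppose $q$, $z$ and $1-z$ are at least $c_0$ throughout the subtree rooted at $g$. Let $0<\varepsilon\le c_0/2$, $d_0=\varepsilon$ and $d_{k+1}=c_0^2d_k^2/2$. For every $k\ge0$ and $|d|\le d_k$, there are random modifications at $g$, indexed by $\tau=\pm1$, with the following properties.*

*(a) Each has size at most $\varepsilon$ and shift exactly $\tau d$.*

*(b) For any group of fewer than $2^k$ individuals at $g$, the joint law of their subsequent observed data, averaged over the modification, does not depend on $\tau$.*

**Proof.** For $k=0$, use a direct move. Property (b) is then vacuous.

Assume the result for $k$, and let $|d|\le d_{k+1}$. Draw a fair sign $\sigma$. For $a\in\mathcal A(x_0)$, write $g_a=g{*}x_0a$ and $q_a=q_{g_a}(*,x_0)$. Put
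$$b=d_k/2,\qquad u=d/q_g(*,x_0),\qquad v_a=\rho_g(x_0,a)u/q_a.$$
Then $|u|\le\varepsilon$ and $|v_a|\le bd_k\le b$. Add $\tau u$ to $z_g(x_0)$, and add $\sigma b+\tau v_a$ to $z_{g_a}(x_0)$. Both changes are at most $\varepsilon$, and the shift at $g$ is $\tau d$.

For $a,a'\in\mathcal A(x_0)$, write $z=z_{g_a}(x_0)$ and $\rho=\rho_{g_a}(x_0,a')$ for the original values. Prescribe the following shifts.

| Class | Node | Shift |
|---|---|---|
| I | $g0x_0a$ and $g1x_0a$ | $\sigma q_ab$ |
| I | $g_a{*}x_0a'$ | $\sigma\rho(b-v_a^2/b)$ |
| II | $g_a0x_0a'$ | $\sigma\tau\,z\rho v_a/b$ |
| II | $g_a1x_0a'$ | $-\sigma\tau\,(1-z)\rho v_a/b$ |

At $g$, the left side of (D.1) is
$$q_a(\sigma b+\tau v_a)-\sigma q_ab=\rho_g(x_0,a)\,\tau u.$$
At $g_a$, it is
$$\sigma\rho(b-v_a^2/b)+(\sigma b+\tau v_a)\,\sigma\tau\rho v_a/b=\rho\,(\sigma b+\tau v_a).$$
So (D.1) holds at both levels.

The listed nodes have disjoint subtrees, and all listed shifts have absolute value at most $d_k$. Realize them by the induction hypothesis, independently given $\sigma$, with sign $\sigma$ in class I and sign $\sigma\tau$ in class II. This proves (a).

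For (b), no $q$ has changed outside these subtrees. The data outside them, including who reaches each listed node, thus have a law that does not depend on the modifications. Condition on those data.

Among fewer than $2^{k+1}$ individuals, one class receives fewer than $2^k$. By induction, the law of that class's data does not depend on its sign. Given $\sigma$, the other class's data are independent of these, and their law depends only on that class's own sign. This sign is $\sigma$ or $\sigma\tau$, and it is fair for either value of $\tau$. Averaging over $\sigma$ proves (b). ∎

The second lemma carries a shift down the tree without changing observed probabilities.

**Lemma 4.** *Suppose Assumption 3(i) holds. Let $\gamma>1$, let $B$ be positive at $g$ and its children, and put*
$$S_x=\min_{a\in\mathcal A(x)}|\rho_g(x,a)|^{-1}\sum_oz_g^o(x)B(goxa).$$
*Suppose $\sum_xq_g(*,x)S_x\ge\gamma B(g)$ and $\max_xS_x\le c(1-1/\gamma)$. Then every shift $|d|\le B(g)$ is produced by a hidden move with $|u_x|\le S_x$ and child shifts $|d^o|\le B(goxa)$.*

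**Proof.** Take $u_x=dS_x/\sum_{x'}q_g(*,x')S_{x'}$, so that $|u_x|\le S_x/\gamma$. For each $(x,a)$, write $B^o=B(goxa)$ and $z=z_g(x)$. Set $d^*=\lambda B^*$, $d^0=-\lambda B^0$ and $d^1=-\lambda B^1$, where
$$\lambda=\frac{\rho_g(x,a)u_x}{B^*+(1-z-u_x)B^0+(z+u_x)B^1}.$$
Then (D.1) holds. The denominator is at least $(1-|u_x|/c)|\rho_g(x,a)|S_x\ge|\rho_g(x,a)|S_x/\gamma$. Hence $|\lambda|\le1$. ∎

In every construction below, we shift all treated nodes of depth $t$ by a common amount and leave the untreated nodes of that depth unchanged. This preserves (3.2) at depth $t-1$, because the three means in each equation move together. It also preserves the law of $H_t$. Common shifts $+d$ and $-d$ therefore give values of $\psi$ that differ by at least $2d$, under either link.

**Proof of Theorem 2(i).** Take $\gamma>1$ and $f\le1$ with $\mathcal K_0f\ge\gamma f$. For a small constant $\beta>0$, Lemma 4 applies at every node with $B=\beta f$. Start from the shifts $\pm\beta\inf f$ and apply it at every depth from $t$ onward. No $q$ changes. The two laws thus have the same observed-data distribution as $P$, while their effects differ by at least $2\beta\inf f$. ∎

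**Proof of Theorem 3(ii) and the lower bound in Theorem 3(i).** Fix $\alpha>\alpha^\star$ and $k\ge1$. Take $\gamma>1$ and $f\le1$ with $\mathcal K_\alpha f\ge\gamma f$. Put
$$K=2^k,\qquad\theta_n=n^{-1-2/(K-1)},\qquad\varepsilon=\frac1{2\log n},\qquad c_0=c/2.$$
Let $d_k$ be as in Lemma 3. It is a constant multiple of $(\log n)^{-K}$.

The *frontier* consists of the first node on each path with $P(g)\le\theta_n$. It is finite, and for large $n$ all its nodes are deeper than $t$. Nodes on or before it have $P(g)\ge c^2\theta_n$.

*Step 1: transport to the frontier.* Define
$$B(g)=\tfrac12c^{2\alpha+1}d_k\,f(g)\{\theta_n/P(g)\}^\alpha.$$
On or before the frontier, $B\le cd_k/2$. Before the frontier, it follows that $S_x\le d_k\to0$. There the inequality $\mathcal K_\alpha f\ge\gamma f$ also gives $\sum_xq_g(*,x)S_x\ge\gamma B(g)$.

Let $\Delta_n$ be the minimum of $B$ at depth $t$. Then
$$\Delta_n\ge C^{-1}(\log n)^{-K}\theta_n^\alpha.$$
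For each $\tau=\pm1$, start from the common shift $\tau\Delta_n$ and apply Lemma 4 down to the frontier. This changes no $q$ before the frontier, and changes each $z$ by at most $\varepsilon$. It leaves a required shift $d_g^\tau$ at each frontier node, with $|d_g^\tau|\le d_k$.

*Step 2: concealment.* At each frontier node, make the direct move $(d_g^++d_g^-)/2$, which does not depend on $\tau$. For large $n$, the subtree then satisfies the hypothesis of Lemma 3. Apply that lemma with $d=(d_g^+-d_g^-)/2$, independently across frontier nodes.

This gives two priors supported on $\mathcal N_n$. The effect is constant on each, and its two values differ by at least $2\Delta_n$.

*Step 3: indistinguishability.* Paths to the frontier have the same law under both priors. The probability that some frontier node receives $K$ or more individuals is at most
$$\sum_{g\text{ in the frontier}}\{nP(g)\}^K\le n(n\theta_n)^{K-1}=1/n.$$
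Outside this event, Lemma 3(b) shows that the remaining data also have the same conditional law. The total variation distance $D$ between the two mixtures is therefore at most $1/n$.

Every estimator consequently has maximal risk at least $\Delta_n(1-D)$. An interval with coverage $1-\eta$ contains both effect values with probability at least $1-2\eta-D$ under either mixture. Its maximal expected length is thus at least $2\Delta_n(1-2\eta-D)$. Since $k$ and $\alpha>\alpha^\star$ were arbitrary, both lower bounds are $n^{-\alpha^\star-o(1)}$.

Finally, make direct moves $\pm\beta n^{-1/2}$ at all treated nodes of depth $t$. The two laws lie in $\mathcal N_n$ for large $n$, and their one-individual chi-square divergence is at most $C\beta^2/n$. A small constant $\beta$ makes $D$ as small as needed. The same two inequalities then give lower bounds of order $n^{-1/2}$. ∎

**Proof of Remark 4.1.** Apply Lemma 3 at every treated node of depth $t$, with $c_0=c$, $\varepsilon=c/2$, $k=1$ and $d=d_1$. Each such node has probability at most $(1-c)^{t-1}\le n^{-3}$. Two individuals share one with probability at most $1/n$. As above, the maximal risk is at least $d_1(1-1/n)$. ∎

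### E. Proof of Theorem 4

Condition on the working functions and fix $t$. Equation (3.4) gives
$$\hat Y_s-Y_s=M_s(\hat Y_{s+1}-Y_{s+1})+M_s(Y_{s+1}-m_s-\rho_sY_s)+(1-R_s/e_s)(W_s-1)Y_s.$$
The last term has conditional mean zero given $G_s$, by randomization.

In the middle term, apply (3.3), average over $A_{s+1}$, and then average over $R_s$ given $(G_s,Y_s,X_{s+1})$. Its conditional mean given $G_s$ is $E(U_s\mid G_s)$, where
$$U_s=\Big(1-\frac{e_s^\star}{e_s}\Big)\sum_a\pi_s(a\mid G_s,X_{s+1})\,\frac{m_s^\star-m_s+(\rho_s^\star-\rho_s)Y_s}{\rho_s}\bigg|_{A_{s+1}=a}.$$
Thus $U_s=0$ in case (i). In general, Hölder's inequality and $p\ge c$ give $\|U_s\|_2\le C\delta_e\delta_\mu$.

Let $\omega_s=\prod_{j=t}^{s-1}M_j$. It is a function of $G_s$, and $\|\omega_s\|_2\le\gamma^{s-t}$. Iterating the preceding identity yields
$$E(\hat Y_t-Y_t\mid G_t)=E\Big(\sum_{s=t}^{t+L-1}\omega_sU_s-\omega_{t+L}Y_{t+L}\ \Big|\ G_t\Big).$$
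By the Cauchy–Schwarz inequality, the bias of $\hat\Psi$ is at most $C(\sup_s\|U_s\|_2+\gamma^L)$.

Next, expand (3.4) as
$$\hat Y_t=\sum_{s=t}^{t+L-1}\omega_s\big(R_sY_s/e_s-M_sm_s\big).\tag{E.1}$$
The term with index $s$ has $L_2$ norm at most $C\gamma^{s-t}$. Hence $\operatorname{Var}(\hat\Psi)\le C/n$, which proves (i).

For (ii), let $Y_t^\infty$ be the infinite series (E.1) formed with the true functions. It converges in $L_2$. By the bias bound, $F=\sum_t\xi_tY_t^\infty$ has mean $\Psi$.

For fixed $j$, the first $j$ terms of (E.1) are Lipschitz in the nuisance values. The remaining terms have total $L_2$ norm $O(\gamma^j)$, for both the true and the fitted functions. Therefore $\|\hat Y_t-Y_t^\infty\|_2=o_p(1)$. Conditional Chebyshev's inequality and the bias bound now give
$$\hat\Psi-\Psi=\mathbb P_n(F-\Psi)+o_p(n^{-1/2}).$$
The central limit theorem gives the result with $V=\operatorname{Var}(F)$. The same $L_2$ convergence and the law of large numbers give consistency of the sample variance. ∎
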